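# Exact Convergence Thresholds for the Self-Adaptive Inertial Viscosity Tseng Method in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaewyong and Sitthithakerngkiet proposed a Tseng method with inertia, a viscosity term, and a self-adaptive step size with parameter $\mu$. Their proof needs the inertial term to be negligible compared with the viscosity weight, whereas their experiments prescribe inertial parameters tending to $0.7$. We determine how far this hypothesis can be removed for solvable convex composite problems whose smooth part has a Lipschitz gradient. (1) If the inertial parameters tend to $\theta\in(0,1)$, we prove strong convergence whenever $\mu\le\bar\mu(\theta)$, for an explicit algebraic function $\bar\mu$. (2) The threshold is exact. For every larger $\mu$ and all positive inertial parameters tending to $\theta$, the iterates for a strongly convex $\ell_1$-regularized problem in $\mathbb R^4$ approach a nonconstant periodic orbit from an open set of starting points. (3) All nonnegative inertial sequences with upper limit below one are admissible exactly when $\mu\le(2/\sqrt3-1)^{1/2}=0.3933\ldots$. (4) For the parameters used in their image restoration experiments, the threshold over all smooth convex data terms is $0.4906\ldots$.

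**Keywords:** inertial algorithm; Tseng's method; self-adaptive step size; convex minimization; periodic orbit

## 1. Introduction

Throughout, $H$ is a real Hilbert space. We consider the problem

$$\min_{x\in H}\ \Phi(x):=F(x)+G(x),\tag{1}$$

where $F$ is convex with an $L$-Lipschitz gradient and $G$ is proper, convex and lower semicontinuous. The solution set $\Omega$ is assumed to be nonempty. Tseng's splitting method [2], applied to (1), reads

$$y_n=\operatorname{prox}_{\lambda_nG}(x_n-\lambda_n\nabla F(x_n)),\qquad x_{n+1}=y_n-\lambda_n(\nabla F(y_n)-\nabla F(x_n)).$$

Its inertial versions take this step from $w_n=x_n+\theta_n(x_n-x_{n-1})$ instead of $x_n$. When $L$ is unknown, a common choice of step size (see [3]) is

$$\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\mu\|w_n-y_n\|}{\|\nabla F(w_n)-\nabla F(y_n)\|}\right\},\tag{2}$$

where $\mu\in(0,1)$, and $\lambda_{n+1}=\lambda_n$ if the denominator vanishes.

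In 2001, Alvarez and Attouch [4] proved that the inertial proximal method for monotone inclusions converges for nondecreasing parameters with limit below $1/3$. For convex minimization, Alvarez [5] allowed constant inertia below $1$.

Boţ and Csetnek [6] introduced inertia into Tseng's method. Alves and Marcavillaca [7], and Boţ, Sedlmayer and Vuong [8], later proved weak convergence for monotone inclusions with nondecreasing $\theta_n\to\theta$. Without relaxation, their condition is

$$\mu<\frac{1-3\theta}{1-\theta+2\theta^2}.\tag{3}$$

In [7], $\mu$ bounds $\lambda_nL$, while [8] also covers rule (2). Condition (3) forces $\theta<1/3$. Larger inertia has been obtained by changing the method, through under-relaxation [7–9] or the different extrapolation of Monteiro and Svaiter [10].

In 2021, Kaewyong and Sitthithakerngkiet [1] combined inertia and rule (2) with the viscosity technique [11], using weights $\alpha_n\to0$. Their proof of strong convergence uses

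$$\frac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0.\tag{4}$$

One can enforce (4) by reducing $\theta_n$ during the run. Their experiments on (1), however, use the prescribed sequence $\theta_n=(70n-9)/(100n)$. For this sequence (3) fails, and (4) is not verified.

We ask when their algorithm converges on every problem (1) without hypothesis (4). Define

$$\bar\mu(\theta)=\left[1+\frac{1+\theta}{2}\left(3\theta-1+\sqrt{1+2\theta+9\theta^2}\right)\right]^{-1/2}.\tag{5}$$

This function decreases from $\bar\mu(0)=1$ to

$$\mu_*:=\bar\mu(1)=(3+2\sqrt3)^{-1/2}=0.3933\ldots.$$

Our main result is that, for positive $\theta_n\to\theta\in(0,1)$, **the algorithm converges strongly on every problem (1) if and only if $\mu\le\bar\mu(\theta)$.** For $\mu\le\mu_*$, the parameters $\theta_n\ge0$ need not converge, provided that $\limsup\theta_n<1$. We also find the corresponding critical boundary for a two-parameter family of step size rules. To our knowledge, neither direction of these results was known.

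Recent sharpness results for other splitting methods [12,13] use rotations, which are not gradients. Our example rests on the fact that rule (2) inspects $\nabla F$ at only one pair of points per iteration. A small additional coordinate lets a convex gradient act almost as a quarter turn on all these pairs.

Several tools come from earlier work. Combining convexity inequalities with a quadratic energy follows Lessard, Recht and Packard [14], and the weights $\tau_n$ below are those of Attouch and Cabot [15]. Goujaud, Taylor and Dieuleveut [16] used cycles on roots of unity, together with smoothing, for the heavy ball method. Building convex functions from finite data is standard [17].

Section 2 collects auxiliary facts. Section 3 proves the convergence theorems and constructs the matching example. Section 4 applies them to the image restoration parameters of [1].

## 2. Preliminaries

We write $P_\Omega$ for the metric projection onto $\Omega$. By a *quadratic form* in several vectors we mean a real linear combination of their inner products.

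**Lemma 1** ([18])**.** *If $F$ is convex and $\nabla F$ is $L$-Lipschitz, then for all $x,y\in H$,*
$$\|\nabla F(x)-\nabla F(y)\|^2\le L\langle\nabla F(x)-\nabla F(y),x-y\rangle .$$

**Lemma 2** ([19])**.** *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-\gamma_n)V_n+\gamma_n\rho_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\rho_n\le0$. Then $V_n\to0$.*

**Lemma 3.** *Let $z_i$ be finitely many points of $\mathbb R^3$, and let $\phi_i$ be affine functions with $\phi_i(z_i)>\phi_j(z_i)$ for $i\ne j$. Let $I$ be a set of indices. For every small $\varepsilon>0$ there is $F_0\in C^\infty(\mathbb R^3)$ such that:*

*(i) $F_0-\frac\varepsilon2\|\cdot\|^2$ is convex, with bounded gradient and bounded Hessian;*

*(ii) near $z_i$, $\nabla F_0(x)=\nabla\phi_i+\kappa_i(x-z_i)$, where $\kappa_i=1$ for $i\in I$ and $\kappa_i=\varepsilon$ otherwise.*

**Proof.** The function $\chi(x)=\max_{\|y\|\le\varepsilon}\{\langle x,y\rangle-\frac12\|y\|^2\}$ is convex and $\varepsilon$-Lipschitz, and equals $\frac12\|x\|^2$ near $0$. Put
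$$\psi_i=\phi_i+\tfrac\varepsilon2\|\cdot-z_i\|^2+(\kappa_i-\varepsilon)\chi(\cdot-z_i),\qquad \psi=\max_i\psi_i .$$
For small $\varepsilon$, the strict inequalities give $\psi=\psi_i$ near $z_i$. Moreover, $\psi-\frac\varepsilon2\|\cdot\|^2$ is convex and Lipschitz. Convolve $\psi$ with a smooth, even probability density of sufficiently small support. This gives (i), and it preserves the affine gradient near each $z_i$. □

**Lemma 4.** *For $\theta\in(0,1]$, let $t_\theta$ be the positive root of*
$$\theta t^2+(1-3\theta)t=2.\tag{6}$$
*Then $2<t_\theta<3$ and $\bar\mu(\theta)^{-2}=1+\theta(1+\theta)t_\theta$. If $z\in\mathbb C$, $|z|=1$, $t=|1-z|^2$ and $\omega=(1+\theta)\bar z-\theta\bar z^2$, then*
$$|\omega|^2=1+\theta(1+\theta)t,\qquad 2\operatorname{Re}\omega=2-(1-3\theta)t-\theta t^2 .\tag{7}$$
*In particular, $\operatorname{Re}\omega>0$ exactly when $t<t_\theta$.*

**Proof.** The left side of (6) equals $2-2\theta$ at $t=2$ and $3$ at $t=3$. The quadratic formula gives the relation with (5). For (7), substitute $\operatorname{Re}z=1-t/2$. □

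## 3. Results

We work under the following conditions, which do not include (4).

**Assumption 1.**

*A1. The set $\Omega$ is nonempty.*

*A2. $F:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, and $G$ is proper, convex and lower semicontinuous.*

*A3. $\nabla h:H\to H$ is $\sigma$-Lipschitz with $\sigma\in[0,1)$.*

*A4. $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

Let $p$ be the unique point with $p=P_\Omega\nabla h(p)$.

---

**Algorithm 1** Self-adaptive inertial viscosity Tseng method

**Initialization:** Choose $x_0,x_1\in H$, $\lambda_1>0$, $\{\theta_n\}\subset[0,1)$, and $\mu,\nu\ge0$, not both zero.

**Step 1.** Compute
$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),\\ y_n&=\operatorname{prox}_{\lambda_nG}(w_n-\lambda_n\nabla F(w_n)),\\ s_n&=y_n-\lambda_n(\nabla F(y_n)-\nabla F(w_n)),\\ x_{n+1}&=\alpha_n\nabla h(x_n)+(1-\alpha_n)s_n.\end{aligned}$$

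**Step 2.** Let $\lambda_{n+1}$ be the largest $\lambda\in(0,\lambda_n]$ such that
$$\lambda^2\|\nabla F(w_n)-\nabla F(y_n)\|^2\le\mu^2\|w_n-y_n\|^2+\nu\lambda\langle\nabla F(w_n)-\nabla F(y_n),w_n-y_n\rangle .$$

---

**Remark 1.** For $\nu=0$, Step 2 is rule (2), and the method is Algorithm 2 of [1]. This is our main case. For $\mu=0$, Step 2 uses a quotient of Barzilai–Borwein type [20].

Put
$$u_n=w_n-y_n,\qquad q_n=s_n-y_n,\qquad v_n=u_n-q_n,$$
$$\varphi_n=\lambda_n(\Phi(y_n)-\min\Phi),\qquad \pi_n=(\lambda_{n+1}/\lambda_n)^2 .$$

**Lemma 5.** *Under Assumption 1, $\{\lambda_n\}$ is nonincreasing with a positive limit, so $\pi_n\to1$. For $n\ge2$,*
$$\pi_n\|q_n\|^2\le\mu^2\|u_n\|^2+\nu\langle q_n,u_n\rangle,\qquad \|q_n\|^2\le\lambda_1L\langle q_n,u_n\rangle,\tag{8}$$
*and*
$$\begin{aligned}\varphi_n&\le\langle v_n,y_n-p\rangle,\\ \varphi_n-\varphi_{n-1}&\le\langle v_n,y_n-y_{n-1}\rangle,\\ \varphi_n-\varphi_{n-1}&\le\langle u_n,y_n-y_{n-1}+q_n\rangle .\end{aligned}\tag{9}$$

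**Proof.** By A2 and Lemma 1, every positive $\lambda\le\max\{\mu,\nu\}/L$ passes the test in Step 2. This proves the first assertion. Since $q_n=\lambda_n(\nabla F(w_n)-\nabla F(y_n))$, Step 2 and Lemma 1 give (8).

The definition of $y_n$ gives $u_n-\lambda_n\nabla F(w_n)\in\lambda_n\partial G(y_n)$. Hence $v_n\in\lambda_n\partial\Phi(y_n)$, as observed in [21]. Together with $\lambda_n\le\lambda_{n-1}$, this proves the first two inequalities of (9). For the third, add
$$\begin{aligned}G(y_n)-G(y_{n-1})&\le\langle u_n/\lambda_n-\nabla F(w_n),y_n-y_{n-1}\rangle,\\ F(y_n)-F(w_n)&\le\langle\nabla F(y_n),y_n-w_n\rangle,\\ F(w_n)-F(y_{n-1})&\le\langle\nabla F(w_n),w_n-y_{n-1}\rangle,\end{aligned}$$
multiply by $\lambda_n$, and again use $\lambda_n\le\lambda_{n-1}$. □

We next reduce strong convergence to an inequality between quadratic forms. Suppose that $\limsup\theta_n<1$, and define
$$\beta_n=\sum_{j\ge0}\theta_n\theta_{n+1}\cdots\theta_{n+j},\qquad \tau_n=1+\beta_{n+1}.$$
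These sequences are bounded, and $\beta_n=\theta_n\tau_n$. For $Z=(d,r,e,q)\in H^4$ and a given $n$, write
$$v=\theta_nd-e,\qquad u=v+q,\qquad \xi=e-q+r .$$
For the particular vector
$$Z_n=(d_n,r_n,e_n,q_n):=(x_n-x_{n-1},\ x_n-y_{n-1},\ s_n-x_n,\ q_n),$$
these expressions equal $v_n$, $u_n$ and $y_n-y_{n-1}$. Given $a,b\ge0$ and $m>0$, set
$$\mathcal L_n(Z)=a\langle v,\xi\rangle+b\langle u,\xi+q\rangle+m\left(\beta_n\langle d,e\rangle-\tau_n\langle v,q\rangle-\tfrac12\|e\|^2\right).$$

**Lemma 6.** *Let Assumption 1 hold, and let $\limsup\theta_n<1$. Suppose there are $a,b\ge0$, $m,\varepsilon>0$ and a quadratic form $Q$ such that*
$$\mathcal L_n(Z)\le Q(d,r)-Q(e,q)-\varepsilon\|Z\|^2\tag{10}$$
*for all large $n$ and all $Z$ with $(u,q)\in\{(u_n,q_n),(0,0)\}$. Then $x_n\to p$ strongly.*

**Proof.** Translate so that $p=0$, and denote the translated contraction by $f$. Then $\langle f(0),x\rangle\le0$ for $x\in\Omega$. Below, $n$ is large, and $c,C$ are positive constants independent of $n$ that may change from line to line.

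**Step 1. An energy inequality.** Define
$$U_n(x,d)=\tfrac12\|x\|^2+\beta_n\langle x,d\rangle,\qquad E_n(x,d,r)=mU_n(x,d)+Q(d,r).$$
Since $\tau_nv=\beta_nd-(1+\beta_{n+1})e$, we have
$$\tau_n\langle v,x+e\rangle=U_n(x,d)-U_{n+1}(x+e,e)+\beta_n\langle d,e\rangle-\tfrac12\|e\|^2 .$$
Thus (10) gives, for every $x\in H$,
$$\begin{aligned}&a\langle v,\xi\rangle+b\langle u,\xi+q\rangle+m\tau_n\langle v,x+e-q\rangle\\ &\qquad\le E_n(x,d,r)-E_{n+1}(x+e,e,q)-\varepsilon\|Z\|^2 .\end{aligned}\tag{11}$$

**Step 2. The energy is coercive.** Take arbitrary $x,d,r$, and put $e=\theta_nd$ and $q=0$. Then $u=v=0$, and (11) gives
$$E_n(x,d,r)\ge E_{n+1}(x+\theta_nd,\theta_nd,0)+\varepsilon(\|d\|^2+\|r\|^2).$$
When this inequality is iterated, the first argument tends to $x+\beta_nd$ and the second tends to $0$. Hence
$$E_n(x,d,r)\ge\tfrac m2\|x+\beta_nd\|^2+\varepsilon(\|d\|^2+\|r\|^2)\ge c\|x\|^2 .$$
Define
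$$V_n=E_n(x_n,d_n,r_n)+(a+b+m)\varphi_{n-1},\qquad \Delta_n=\varphi_{n-1}+\|Z_n\|^2 .$$
Then
$$c\|x_n\|^2\le V_n\le C(\|x_n\|^2+\Delta_n).\tag{12}$$

**Step 3. The viscosity term.** Apply (11) with $x=x_n$ and $Z=Z_n$. By (9) and $\tau_n\ge1$,
$$E_{n+1}(s_n,e_n,q_n)+(a+b+m)\varphi_n\le V_n-m\varphi_{n-1}-\varepsilon\|Z_n\|^2 .\tag{13}$$
Put $\zeta_n=x_{n+1}-s_n=\alpha_n(f(x_n)-x_n-e_n)$. The triple $(x_{n+1},d_{n+1},r_{n+1})$ is obtained by adding $\zeta_n$ to each entry of $(s_n,e_n,q_n)$. This increases $E_{n+1}$ by at most
$$m\tau_n\langle x_n,\zeta_n\rangle+C\|Z_n\|\|\zeta_n\|+C\|\zeta_n\|^2 .$$
By A3, we have $\|\zeta_n\|\le C\alpha_n(1+\|x_n\|+\|Z_n\|)$ and
$$\langle x_n,\zeta_n\rangle\le\alpha_n\left(-(1-\sigma)\|x_n\|^2+\langle f(0),x_n\rangle+\|x_n\|\|Z_n\|\right).$$
By Young's inequality and $\alpha_n\to0$, the increase is therefore at most
$$\tfrac\varepsilon2\|Z_n\|^2-\tfrac12m(1-\sigma)\alpha_n\|x_n\|^2+C\alpha_n\left(\langle f(0),x_n\rangle_++\alpha_n\right),$$
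where the subscript $+$ denotes the positive part. Combining this with (12) and (13), we obtain
$$V_{n+1}\le(1-c\alpha_n)V_n+\alpha_n\rho_n,\qquad \rho_n=C\left(\langle f(0),x_n\rangle_++\alpha_n\right)-\frac{c\Delta_n}{\alpha_n}.\tag{14}$$

**Step 4. Convergence.** Fix the constants in (14). By (12), $\rho_n\le\frac c2V_n+C'$ for some $C'$. Thus $V_{n+1}\le\max\{V_n,2C'/c\}$, and $\{x_n\}$ is bounded.

Suppose that $\rho_n$ stays above a positive constant along a subsequence. Along it, $\Delta_n=O(\alpha_n)$, so $\Phi(y_{n-1})\to\min\Phi$ and $x_n-y_{n-1}\to0$. By weak lower semicontinuity of $\Phi$, all weak cluster points of this subsequence of $\{x_n\}$ lie in $\Omega$. Hence $\langle f(0),x_n\rangle_+\to0$ along it, which is a contradiction.

Therefore $\limsup\rho_n\le0$. Lemma 2 gives $V_n\to0$, and (12) completes the proof. □

**Theorem 1.** *Let Assumption 1 hold. If $\nu=0$, $\theta_n\to\theta\in(0,1)$ and $0<\mu\le\bar\mu(\theta)$, then the sequence generated by Algorithm 1 converges strongly to $p$.*

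**Proof. Step 1. Choice of constants.** Write $t=t_\theta$ and $M=\bar\mu(\theta)^{-2}$. Define
$$g=\frac{1-3\theta+2\theta t}{2\theta(1+\theta)},\qquad k=\frac{\theta(1-\theta)(t-1-\theta)}{(1-\theta)^2+\theta t},$$
$$a=\theta(t+k),\qquad b=1-\theta^2,\qquad m_0=2g+1+k-a-b,\qquad m=(1-\theta)m_0 .$$
Since $t>2$, the numbers $g,k,a,b$ are positive. Also $m_0=(2g+\theta^2-\theta t)+(1-\theta)k$, and
$$\begin{aligned}\theta(1+\theta)(2g+\theta^2-\theta t)&=1-3\theta+\theta^3+\theta^4+\theta t(2-\theta-\theta^2)\\&>(1-\theta^2)(1+\theta-\theta^2)>0 .\end{aligned}$$
Thus $m>0$. Next, $k<(1-\theta)(t-1-\theta)/t$ and $t<3$ imply $k<1-\theta$ and $kt<(1-\theta)(2-\theta)$. Consequently,
$$ak<\theta(1-\theta)(3-2\theta)<b .\tag{15}$$

**Step 2. The limiting form.** Put
$$\mathcal L_n^+(Z)=\mathcal L_n(Z)+g\left(\|u\|^2-\pi_nM\|q\|^2\right)+\theta^2\left(\langle q,u\rangle-\frac{\|q\|^2}{\lambda_1L}\right).$$
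By (8) and $\mu^{-2}\ge M$, we have $\mathcal L_n(Z)\le\mathcal L_n^+(Z)$ for every $Z$ considered in Lemma 6.

Regard $\mathcal L_n^+$ as a form in $d,r,e,q$. Since $\beta_n\to\theta/(1-\theta)$ and $\tau_n\to1/(1-\theta)$, its coefficients converge. Equation (6) gives $g(M-1)=1+\theta t^2/2$. Using this and $b+\theta^2=1$, we find that the limit is $R(Z)-\varepsilon_0\|q\|^2$, where $\varepsilon_0=\theta^2/(\lambda_1L)$ and, with $v=\theta d-e$,
$$\begin{aligned}R(Z)={}&g\|v\|^2+\langle v,(a+b)(e+r)-kq\rangle+b\langle q,e+r\rangle\\&-\left(b+\tfrac12\theta t^2\right)\|q\|^2+m_0\left(\theta\langle d,e\rangle-\tfrac{1-\theta}2\|e\|^2\right).\end{aligned}$$

**Step 3. A sum of squares.** Let $\eta=e-d+tr$ and
$$D(Z)=\tfrac\theta2\|\eta+k\xi\|^2+\tfrac12(b-ak)\|\xi\|^2 .$$
Expanding $R$ and $D$ gives the following coefficients.

| Term | In $R$ | In $D$ |
|---|---|---|
| $\langle d,e\rangle$ | $\theta(1+k)$ | $-\theta(1+k)$ |
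| $\langle d,q\rangle$ | $-\theta k$ | $\theta k$ |
| $\langle r,e\rangle$ | $-a-b$ | $a+b$ |
| $\langle r,q\rangle$ | $b$ | $-b$ |
| $\langle r,r\rangle$ | $0$ | $(b+at)/2$ |
| $\langle q,q\rangle$ | $-b-\theta t^2/2$ | $(b-\theta kt)/2$ |
| $\langle d,r\rangle$ | $\theta(a+b)$ | $-a$ |
| $\langle e,q\rangle$ | $k+b$ | $\theta k(t-1)-b$ |
| $\langle d,d\rangle$ | $g\theta^2$ | $\theta/2$ |
| $\langle e,e\rangle$ | $g-a-b-(1-\theta)m_0/2$ | $(b-\theta kt)/2+\theta k+\theta/2$ |

Each of the first four rows sums to zero. The entries in rows 5–6, 7–8 and 9–10 sum to $0$, $J$ and $-J/2$, respectively, where
$$J=k\left((1-\theta)^2+\theta t\right)-\theta(1-\theta)(t-1-\theta)=0 .$$
Hence $R(Z)+D(Z)=Q_0(d,r)-Q_0(e,q)$, with
$$Q_0(d,r)=\left(g\theta^2+\tfrac\theta2\right)\|d\|^2+(\theta(a+b)-a)\langle d,r\rangle+\tfrac12(b+at)\|r\|^2 .$$
For $Q(d,r)=Q_0(d,r)+\frac{\varepsilon_0}2\|r\|^2$, it follows that
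$$R(Z)-\varepsilon_0\|q\|^2=Q(d,r)-Q(e,q)-\left[D(Z)+\tfrac{\varepsilon_0}2\left(\|q\|^2+\|r\|^2\right)\right].$$
The linear change of variables $Z\mapsto(\eta+k\xi,\xi,q,r)$ is invertible. By (15), the bracket is therefore at least $2\varepsilon\|Z\|^2$ for some $\varepsilon>0$. Since the coefficients of $\mathcal L_n^+$ converge, (10) holds for large $n$, and Lemma 6 applies. □

The next theorem allows inertial parameters that do not converge. Define
$$\Gamma(\mu,\nu)=\max_{1\le t\le1+\sqrt3}\left\{\mu^2(1+2t)+\nu\left(1+t-\tfrac12t^2\right)\right\}.\tag{16}$$
In particular, $\Gamma(\mu,0)=\mu^2/\mu_*^2$ and $\Gamma(0,\nu)=3\nu/2$.

**Theorem 2.** *Let Assumption 1 hold, and let $\limsup\theta_n<1$. The sequence generated by Algorithm 1 converges strongly to $p$ in each of the following cases:*

*(a) $\nu=0$ and $0<\mu\le\mu_*$;*

*(b) $\lambda_1L<2/3$;*

*(c) $\Gamma(\mu,\nu)<1$.*

**Proof.** For $t\ge1$, put
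$$S_t(u,q)=(t-1)\|u\|^2+2\langle q,u\rangle-(t^2+t+1)\|q\|^2 .$$
We first show that in each case there are $t\ge1$ and $\delta>0$ such that
$$S_t(u_n,q_n)\ge\delta\|q_n\|^2\quad\text{for large }n.\tag{17}$$
In cases (a) and (b), this follows from (8) and, respectively, the identities
$$S_{1+\sqrt3}=\sqrt3\left(\|u\|^2-\mu_*^{-2}\|q\|^2\right)+2\langle q,u\rangle,\qquad S_1=2\langle q,u\rangle-3\|q\|^2 .$$

In case (c), let $t$ attain the maximum in (16). If $t<1+\sqrt3$, the derivative $2\mu^2-\nu(t-1)$ vanishes, and we put $\nu'=\nu$. If $t=1+\sqrt3$, the derivative is nonnegative and $1+t-t^2/2=0$, and we put $\nu'=2\mu^2/\sqrt3$. In both situations,
$$\nu'>0,\qquad \nu'\ge\nu,\qquad 2\mu^2=\nu'(t-1),\qquad \Gamma=\tfrac{\nu'}2(t^2+t+1).$$
By (8), $\frac{\nu'}2S_t(u_n,q_n)\ge(\pi_n-\Gamma)\|q_n\|^2$, which proves (17).

Now $v+e=\theta_nd$ and $S_t=(t-1)\|v\|^2+2t\langle v,q\rangle-t^2\|q\|^2$. These relations give
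$$2\langle v,\xi\rangle=\theta_n^2\|d\|^2-\|e\|^2+t\|r\|^2-t\|q\|^2-\frac{\|v-tr\|^2+S_t(u,q)}{t}.$$
Choose $\bar\theta\in(\limsup\theta_n,1)$, and set
$$Q(d,r)=\frac{1+\bar\theta^2}2\|d\|^2+\left(t+\frac\delta{2t}\right)\|r\|^2 .$$
By (17), there is $\varepsilon>0$ such that $2\langle v,\xi\rangle\le Q(d,r)-Q(e,q)-2\varepsilon\|Z\|^2$ for large $n$ and every $Z$ considered in Lemma 6. Since $\beta_n$ and $\tau_n$ are bounded, (10) holds with $a=2$, $b=0$ and a sufficiently small $m>0$. □

We now construct the matching example.

**Theorem 3.** *Let $\lambda_1>0$ and $\theta\in(0,1)$. Suppose that either*

*(a) $\nu=0$ and $\mu>\bar\mu(\theta)$, or*

*(b) $\Gamma(\mu,\nu)>1$ and $\theta$ is sufficiently close to $1$.*

*Then there are a strongly convex $F\in C^\infty(\mathbb R^4)$ with Lipschitz gradient and a nonconstant periodic sequence $\{\bar x_n\}$ with the following property. Let $G=\|\cdot\|_1$ and $h=\frac\sigma2\|\cdot\|^2$, where $\sigma\in[0,1)$. For all $\{\alpha_n\}$ satisfying A4 and all $\{\theta_n\}\subset(0,1)$ tending to $\theta$, there is a nonempty open set of pairs $(x_0,x_1)$ for which Algorithm 1 satisfies*
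$$\lambda_n=\lambda_1\ \text{ for all }n,\qquad \|x_n-\bar x_n\|\to0 .$$

**Proof.** Write $\lambda=\lambda_1$ and
$$\Lambda(u,q)=\mu^2\|u\|^2+\nu\langle q,u\rangle-\|q\|^2 .$$
The algorithm leaves the step size unchanged exactly when $\Lambda(u_n,q_n)\ge0$. The form $\Lambda$ is a sum of contributions from the individual coordinates.

**Step 1. A planar orbit.** There is a root of unity $z\neq1$ for which $\omega=(1+\theta)\bar z-\theta\bar z^2$ satisfies
$$\operatorname{Re}\omega>0,\qquad \mu^2|\omega|^2+\nu\operatorname{Re}\omega>1 .\tag{18}$$
In case (a), choose $|1-z|^2$ slightly below $t_\theta$ and use Lemma 4. In case (b), choose $|1-z|^2<1+\sqrt3$ close to a maximizer in (16). Then (7) gives (18) at $\theta=1$, and hence for nearby $\theta$.

Let $N$ be the order of $z$, and put $\gamma=\frac12\operatorname{Re}\omega$. The indices $i,j$ below are taken modulo $N$. Since $1-\omega=(1-\bar z)(1-\theta\bar z)\ne0$, there is a real linear functional $\ell$ on $\mathbb C$ for which the numbers
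$$c_j=\ell\left((\omega-1)z^{j+1}\right)$$
are distinct and lie in $(-1,1)$.

**Step 2. Convex data in three dimensions.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $K>1$ and $\delta>0$, define the points
$$X_j=\left(z^j,\ \delta\ell(z^j)\right),\qquad W_j=\left(\omega z^{j+1},\ \delta\ell(\omega z^{j+1})\right),\qquad Y_j=\left(0,\ \delta(1+c_j)\right),$$
and the vectors
$$A_j=\left(K\omega z^{j+1},\ \delta(\ell(z^{j+1})-1)\right),\qquad B_j=\left((K\omega-1)z^{j+1},\ \delta c_j\right).$$
They satisfy
$$\begin{aligned}X_j+\theta(X_j-X_{j-1})&=W_j,\\ W_j-A_j&=\left((1-K)\omega z^{j+1},\ \delta(1+c_j)\right),\\ Y_j+A_j-B_j&=X_{j+1}.\end{aligned}\tag{19}$$

Attach to $W_j$ the affine function with gradient $A_j$ and value $K|\omega|^2-\gamma$ at $W_j$. Attach to $Y_j$ the affine function with gradient $B_j$ and value $\delta^2c_j^2/2$ at $Y_j$. At each point, the value of its own function exceeds that of another function by the following amount.

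| Point | Other function attached to | Difference |
|---|---|---|
| $Y_i$ | $Y_j$, $j\ne i$ | $\delta^2(c_i-c_j)^2/2$ |
| $Y_i$ | any $W_j$ | $\gamma+O(\delta^2)$ |
| $W_i$ | $W_j$, $j\ne i$ | $K\lvert\omega\rvert^2(1-\operatorname{Re}z^{i-j})+O(\delta^2)$ |
| $W_i$ | $Y_i$ | $\gamma+O(\delta^2)$ |
| $W_i$ | $Y_j$, $j\ne i$ | $K\lvert\omega\rvert^2(1-\operatorname{Re}z^{i-j})+\operatorname{Re}(\omega z^{i-j})-\gamma+O(\delta^2)$ |

Fix $K$ large and then $\delta$ small, so that all these differences are positive. By (18), we may also require
$$\Lambda(W_j-Y_j,A_j-B_j)=\mu^2|\omega|^2+\nu\operatorname{Re}\omega-1+O(\delta^2)>0 .\tag{20}$$
Lemma 3 provides $\varepsilon\in(0,1/6]$ and a function $F_0$ such that
$$\nabla F_0(x)=A_j+\varepsilon(x-W_j)\ \text{ near }W_j,\qquad \nabla F_0(x)=B_j+(x-Y_j)\ \text{ near }Y_j .$$
Choose $\rho>0$ with $\rho K|\omega|<\lambda$. For $x=(x',x^{(4)})\in\mathbb R^3\times\mathbb R$, define
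$$F(x)=\frac{\rho^2}{\lambda}F_0(x'/\rho)-x^{(3)}+\frac{(x^{(4)})^2}{6\lambda}.$$
This function is smooth and strongly convex, and its gradient is Lipschitz.

We first study the iteration with the step size held at $\lambda$. The first three coordinates then evolve independently of the fourth. Let $T:\mathbb R^3\to\mathbb R^3$ be the map $w'_n\mapsto s'_n$.

**Step 3. The orbit is attracting.** Let $w'=\rho(W_j+\zeta)$ with $\zeta$ small. The forward step produces
$$\rho\left(W_j-A_j+(1-\varepsilon)\zeta\right)+(0,\lambda).$$
By (19), its first two coordinates have absolute value below $\lambda$, and its third exceeds $\lambda$. The proximal step is soft thresholding at level $\lambda$, so
$$y'=\rho\left(Y_j+(0,(1-\varepsilon)\zeta^{(3)})\right).$$
The formulas for $\nabla F_0$ and (19) now give
$$T(\rho(W_j+\zeta))=\rho(X_{j+1}+\varepsilon\zeta).\tag{21}$$
Fix $r_0>0$ so that, for $\|\zeta\|\le r_0$ and all $j$, equation (21) holds and the first three coordinates contribute positively to $\Lambda$. This is possible by (20).

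Put $\Theta_n=\max_{i\in\{n-1,n\}}\|x_i'/\rho-X_i\|$. Then
$$\|w_n'/\rho-W_n\|\le3\Theta_n+C|\theta_n-\theta| .$$
If $n$ is large and $\Theta_n\le r_0/4$, equation (21) yields
$$\|x_{n+1}'/\rho-X_{n+1}\|\le\tfrac12\Theta_n+C(\alpha_n+|\theta_n-\theta|).$$
Consequently, there is $n_0\ge2$, independent of the starting points, with the following property. If $\Theta_{n_0}<r_0/4$, then $\Theta_n\to0$, and the first three coordinates contribute positively to $\Lambda(u_n,q_n)$ for all $n\ge n_0$.

**Step 4. Reaching the orbit.** Soft thresholding moves points by a bounded amount. By Lemma 3(i),
$$T(w')=(1-\varepsilon+\varepsilon^2)w'+O(1)$$
uniformly on $\mathbb R^3$. Since $T$ is continuous, Brouwer's fixed point theorem shows that it is surjective.

Set $x'_{n_0}=\rho X_{n_0}$ and $x'_{n_0-1}=\rho X_{n_0-1}$. For $n=n_0-1,\dots,1$, choose $w_n'$ and then $x_{n-1}'$ by
$$T(w_n')=\frac{x'_{n+1}-\alpha_n\sigma x_n'}{1-\alpha_n},\qquad x'_{n-1}=x_n'-\frac{w_n'-x_n'}{\theta_n}.$$
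The resulting starting points $x_0',x_1'$ give $\Theta_{n_0}=0$.

**Step 5. The step size never changes.** In the fourth coordinate, $q_n^{(4)}=u_n^{(4)}/3$. Its contribution to $\Lambda(u_n,q_n)$ is
$$\left(\mu^2+\tfrac\nu3-\tfrac19\right)\left(u_n^{(4)}\right)^2 .\tag{22}$$
The coefficient is positive by (18) and $|\omega|\le3$. Hence $\Lambda(u_n,q_n)>0$ for $n\ge n_0$. For the remaining indices, it suffices to make $|u_n^{(4)}|$ large.

We have $u_n^{(4)}=\frac13w_n^{(4)}+O(1)$ and $s_n^{(4)}=\frac79w_n^{(4)}+O(1)$, with uniformly bounded errors. Consider the linear recursion
$$\chi_{n+1}=\alpha_n\sigma\chi_n+\tfrac79(1-\alpha_n)\hat\chi_n,\qquad \hat\chi_n=\chi_n+\theta_n(\chi_n-\chi_{n-1}).$$
Since $\theta_n>0$, each map $(\chi_{n-1},\chi_n)\mapsto(\chi_n,\chi_{n+1})$ is invertible. Each $\hat\chi_n$ is therefore a nonzero linear functional of $(\chi_0,\chi_1)$. Choose this pair so that $\hat\chi_n\ne0$ for all $n<n_0$.

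Start the fourth coordinate at $(\varkappa\chi_0,\varkappa\chi_1)$. As $\varkappa\to\infty$, we have $u_n^{(4)}=\varkappa\hat\chi_n/3+O(1)$ for $n<n_0$. For large $\varkappa$, it follows that $\Lambda(u_n,q_n)>0$ for every $n$. The iteration with constant step size is thus a run of Algorithm 1.

The conditions $\Theta_{n_0}<r_0/4$ and $\Lambda(u_n,q_n)>0$ for $n<n_0$ are finitely many strict inequalities, so they hold on an open set of starting pairs. Finally, by (22), the fourth coordinate alone is a run of Algorithm 1 for a scalar problem with $\lambda_1L=1/3$ and unique solution $0$. It tends to $0$ by Theorem 2(b). The conclusion follows with $\bar x_n=(\rho X_n,0)$. □

**Corollary 1.** *Fix $\lambda_1>0$ and a sequence $\{\alpha_n\}$ satisfying A4. Say that Algorithm 1 always converges if $x_n\to p$ strongly for all $H,F,G,h$ satisfying A1–A3 and all starting points.*

*(i) Let $\nu=0$, and fix $\{\theta_n\}\subset(0,1)$ with limit $\theta\in(0,1)$. The algorithm always converges if and only if $\mu\le\bar\mu(\theta)$.*

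*(ii) Let $\nu=0$. The algorithm always converges for every inertial sequence with $\limsup\theta_n<1$ if and only if $\mu\le\mu_*$.*

*(iii) For general $(\mu,\nu)$, the property in (ii) holds if $\Gamma(\mu,\nu)<1$ and fails if $\Gamma(\mu,\nu)>1$. For $\mu=0$, the critical value is $\nu=2/3$.*

**Proof.** Part (i) follows from Theorems 1 and 3(a). Parts (ii) and (iii) follow from Theorems 2 and 3(b). □

## 4. Applications and Numerical Values

Table 1 compares the sufficient bound (3), proved for monotone inclusions without viscosity, with the exact threshold for convex minimization.

**Table 1.** Bounds on $\mu$ in rule (2), rounded to three decimals.

| $\theta$ | $0.1$ | $0.3$ | $0.5$ | $0.7$ | $0.9$ | $\to1$ |
|---|---|---|---|---|---|---|
| Bound (3) | $0.761$ | $0.114$ | none | none | none | none |
| $\bar\mu(\theta)$ | $0.898$ | $0.717$ | $0.585$ | $0.491$ | $0.421$ | $0.393$ |

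The image restoration experiments of [1] use rule (2) with
$$G=\|\cdot\|_1,\quad h=\frac{\|\cdot\|^2}{12},\quad \theta_n=\frac{70n-9}{100n},\quad \alpha_n=\frac1{1000n+1},\quad \lambda_1=0.001 .\tag{23}$$
Here we read their formula for $h$ as a squared norm. Their data term is $F(x)=\frac12\|Ax-y\|^2$, with blur matrix $A$ and observed image $y$. The value of $\mu$ is not reported.

**Corollary 2.** *Consider Algorithm 1 on Euclidean spaces with $\nu=0$ and the choices (23).*

*(i) If $F(x)=\frac12\|Ax-y\|^2$ and $\|A\|^2<2000/3$, then $x_n\to p$ for every $\mu\in(0,1)$ and all starting points.*

*(ii) Convergence holds for all data terms $F$ satisfying A1–A2 and all starting points if and only if $\mu\le\bar\mu(0.7)=0.4906\ldots$.*

**Proof.** In (i), the objective is coercive and $\lambda_1\|A\|^2<2/3$, so Theorem 2(b) applies. Part (ii) follows from Theorem 1 and from Theorem 3(a) with $\sigma=1/6$. □

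A nonnegative blur matrix with row and column sums at most one has $\|A\|\le1$. Part (i) therefore proves convergence for the experimental setting of [1] with such matrices. By part (ii), the same parameters with $\mu=1/2$ fail for a smooth, strongly convex data term in four variables.

**Remark 2.** In Theorem 3, $\theta_n\|x_n-x_{n-1}\|$ does not tend to zero. Thus (4) does not follow from A4 and $\theta_n\in[0,1)$, as Remark 1 of [1] suggests. The example does not contradict the convergence theorems of [1] when (4) is imposed as a hypothesis.

## 5. Conclusions

For positive inertial parameters tending to $\theta\in(0,1)$, the self-adaptive viscosity Tseng method converges strongly on all solvable problems (1) exactly when $\mu\le\bar\mu(\theta)$. It tolerates every nonnegative inertial sequence with upper limit below one exactly when $\mu\le\mu_*$. Above these thresholds, an attracting cycle can pass the step size test forever.

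We have not treated $\limsup\theta_n=1$, the exact range of nonconvergent inertial sequences when $\mu>\mu_*$, or the boundary $\Gamma(\mu,\nu)=1$ with $\nu>0$. We do not claim that the bound on $\lambda_1L$ in Theorem 2(b) is optimal.
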